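\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TEN}[2]{\N^{[#1,#2]}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Repeated Minimum-Cost Flows Over Time: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Schl\"oter and Weismantel that, for a long time
horizon, some maximum flow over time of minimum cost is repeated. The proof also reduces the
length of the non-repeated phases to a bound that is tight up to a constant factor.
\end{abstract}

\section{Introduction}

When goods or vehicles are routed through a fixed network for a long time, one expects an
optimal plan to consist of a start-up phase, a steady state, and a shut-down phase. Flows over
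time are the standard model in which to make this expectation precise;
see~\cite{Skutella} for an introduction.

\paragraph{Maximum Flows Over Time.}
Let $\N=(D,s,t,u,\tau)$ be a network with digraph $D=(V,A)$, source $s$, sink $t\neq s$,
capacities $u\in\Z_+^A$ and transit times $\tau\in\Z_+^A$. A \emph{flow over time} $f$ with time
horizon $\theta\in\Z_+$ sends $f(a^i)\le u(a)$ units into arc $a$ at each time $i\ge1$. These
units reach the head of $a$ at time $i+\tau(a)$, which must be at most $\theta$. The formal model
is in Section~\ref{sec:prelim}. We say that $f$ is \emph{repeated during} $[\theta_1,\theta_2]$
if, for each arc $a$, the number $f(a^i)$ is the same for all $i\in[\theta_1,\theta_2]$. Put
\[
  T:=\sum_{a\in A}\tau(a).
\]
Ford and Fulkerson~\cite{FF} constructed a flow over time of maximum value that is repeated
during $[T+1,\theta-T]$.

\paragraph{Minimum-Cost Flows Over Time.}
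Now let the arcs also have costs $c\in\Z^A$ of arbitrary sign, and put
\[
  C:=\sum_{a\in A}|c(a)|\,u(a).
\]
The \emph{maximum minimum-cost flow over time problem} asks for a cheapest flow among those of
maximum value. Costs make flows over time NP-hard~\cite{KW}, and Kamiyama~\cite{Kamiyama} recently
proved PP-hardness on a fixed graph. Orlin~\cite{Orlin} solved an infinite-horizon problem in
which only the average cost per period counts. For a finite horizon, Fleischer and
Skutella~\cite{FS} showed that waiting at intermediate nodes does not lower the cost.

Schl\"oter and Weismantel~\cite[Theorem~1 and Lemma~15]{SW} showed that there is an optimal
solution repeated during $[K_0,\theta-K_0]$ whenever $\theta>2(K_0+J(K_0))$, where
\[
  J(x)=CT\bigl((|V|+1)(2T+3)+1+4T(C+1)+2x\bigr)+3T,\qquad K_0=6CT+J(6CT).
\]
Their proof, the only one we know of, starts from the Ford--Fulkerson flow and cancels negative
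cycles in three phases, keeping the flow repeated throughout.

\paragraph{Our Contribution.}
We prove their theorem in the following stronger form.

\begin{theorem}\label{thm:main}
Let $T\ge1$ and $K:=(8C+4)T$. If $\theta>2K$, then the maximum minimum-cost flow over time problem
has an optimal solution that is repeated during $[K,\theta+1-K]$.
\end{theorem}

For $C,T\ge1$ we have $K\le 12C^2T^2\le K_0$, so the hypothesis is weaker and the interval is
longer than in~\cite{SW}. The threshold for $\theta$ drops from at least $48C^3T^3$ to at most
$24CT$. The remaining cases of their theorem are immediate. If $C=0$, the Ford--Fulkerson flow is
optimal. If $T=0$, one uses the same optimal static flow at every time.
Appendix~\ref{app} shows that the order of $K$ is best possible, and that the restriction to
flows of maximum value cannot be dropped.

We do not build the solution by augmentations. We select one optimal flow $f$ by a tie-breaking
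rule and compare it with the same flow delayed by one time step. There are three ingredients.
\begin{enumerate}
\item A residual path that runs far backward in time contains a subpath of cost more than $4C$
  between two copies of the same node (Lemma~\ref{lem:descent}).
\item Away from the ends of the horizon, if one can go back in time at a node at all, then one can
  go back almost the whole horizon at cost at most $4C$ (Lemma~\ref{lem:return}).
\item If $f$ differs from its delayed copy far from both ends, then the difference contains a long
  path which, up to a shift, is residual in both directions (Section~\ref{sec:analysis}).
  The first two ingredients then produce a closed residual walk of negative cost.
\end{enumerate}

Several ideas come from earlier work. Breaking ties by transit time, so that going back in time has
positive cost, is taken from~\cite[Lemma~14 and Section~6]{SW}. Fleischer and Skutella~\cite{FS}
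compared a flow with a time shift of itself in order to eliminate waiting, and Chen et
al.~\cite{Chen} extended that method to generalized flows. Lemma~\ref{lem:wait} is a version of the
Fleischer--Skutella theorem; we prove it because we need costs of both signs. Describing a cut by one
threshold time per node goes back to~\cite{FF}. Chawla and Sheridan~\cite{CS} show that the
thresholds of a minimum cut can be confined to a few critical times, a fact of the same kind as the
one behind Lemma~\ref{lem:cut}. The rounding step in that lemma is discrete midpoint
convexity~\cite{Murota}. We use without proof only linear programming duality and textbook facts on
static flows: integrality, flow decomposition, and the max-flow min-cut theorem.

\section{Preliminaries}\label{sec:prelim}

We write $x^+:=\max\{x,0\}$. Intervals consist of integers. Paths and cycles are simple, while walks
may repeat nodes and arcs.

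As in~\cite{SW}, we may assume $\tau\in\{0,1\}^A$. To achieve this, replace each arc $a$ with
$\tau(a)>1$ by a path of $\tau(a)$ arcs of transit time $1$ and capacity $u(a)$, and put the cost
$c(a)$ on the first of them. This changes neither $C$ nor $T$. Afterwards, exactly $T$ arcs have
transit time $1$.

\paragraph{The Time-Expanded Network and Flows.}
The network $\TEN{1}{\theta}$ has a \emph{layer} $\{v^i:v\in V\}$ for each $i\in[1,\theta]$, and two
further nodes $\hat s$ and $\hat t$. An arc $a=(v,w)$ has a copy $a^i=(v^i,w^{i+\tau(a)})$ for each
$i\in[1,\theta-\tau(a)]$, which inherits $u(a)$, $c(a)$ and $\tau(a)$. For each $i$ there are also
arcs $(\hat s,s^i)$ and $(t^i,\hat t)$ with infinite capacity and $c=\tau=0$. The networks
$\TEN{2}{\theta+1}$ and $\TEN{1}{\theta+1}$ are defined in the same way.

A flow over time, or simply a \emph{flow}, is an integral $\hat s$-$\hat t$ flow $f$ in
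$\TEN{1}{\theta}$. We denote its value by $|f|$. For $\gamma\in\R^A$ we write
$\gamma(f):=\sum_{a,i}\gamma(a)f(a^i)$.

Waiting is modelled by \emph{holdover arcs} $(v^i,v^{i+1})$ of infinite capacity. They are not part of
$\TEN{1}{\theta}$. When we add them, they get $c=0$ and also $\tau=0$, so that $\tau$ measures only time
spent travelling.

\begin{lemma}\label{lem:wait}
For all $\gamma\in\R^A$ and $M\in\R$, adding the holdover arcs does not change the minimum of
$\gamma(f)-M|f|$ over all flows $f$.
\end{lemma}

\begin{proof}
By integrality and linear programming duality, the negative of this minimum equals the minimum of
\begin{equation}\label{eq:dual}
  \sum_{a=(v,w)\in A}u(a)\sum_{i=1}^{\theta-\tau(a)}
  \bigl(p(w^{i+\tau(a)})-p(v^i)-\gamma(a)\bigr)^+
\end{equation}
over all node potentials $p$ with $p(s^i)\le0$ and $p(t^i)\ge M$ for all $i$. The holdover arcs add the
constraints $p(v^1)\ge\dots\ge p(v^\theta)$ for $v\in V$. Given a feasible $p$, sort the potentials of the
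copies of each node into this order. The constraints at $s$ and $t$ still hold, so it suffices to show that
no inner sum in~\eqref{eq:dual} increases.

The inner sum for $a=(v,w)$ pairs $n=\theta-\tau(a)$ potentials $x$ of $v$ with $n$ potentials $y$ of $w$
and adds up $\psi(y-x)$, where $\psi$ is convex and nondecreasing. By convexity,
\[
  \psi(y-x)+\psi(y'-x')\le\psi(y-x')+\psi(y'-x)\qquad\text{for } x\ge x',\ y\ge y'.
\]
So pairing the two lists in sorted order does not increase the sum. By monotonicity, neither does then
replacing them with the $n$ largest potentials of $v$ and the $n$ smallest potentials of $w$. The result is
the inner sum for the sorted potentials.
\end{proof}

\paragraph{The Residual Network.}
Call a flow $f$ \emph{strongly optimal} if it minimizes $(-|f|,c(f),\tau(f))$ lexicographically. Such a flow is a
maximum flow of minimum cost. Let $R$ be its residual network \emph{with the holdover arcs added}, and let $u_f$
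denote the residual capacities. On backward arcs, $c$ and $\tau$ change sign. Holdover arcs carry no flow, so they
appear in $R$ only in the forward direction.

\begin{lemma}\label{lem:res}
If $f$ is strongly optimal, then the following hold.
\begin{enumerate}
\item[(a)] $R$ contains no $\hat s$-$\hat t$ path.
\item[(b)] Every closed walk $W$ in $R$ has $c(W)\ge0$. If $\tau(W)<0$, then $c(W)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many flows. Hence, for all sufficiently small $\varepsilon>0$ and all sufficiently large $M$,
the flow $f$ minimizes $c(f)+\varepsilon\tau(f)-M|f|$. By Lemma~\ref{lem:wait} it remains a minimizer when the
holdover arcs are added. Taking $M$ large gives (a). Moreover, $c+\varepsilon\tau$ is nonnegative on every cycle of
$R$, and hence on every closed walk. As $\varepsilon$ can be arbitrarily small and $c$ is integral, (b) follows.
\end{proof}

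In particular, $f$ stays optimal if fractional flows and waiting are allowed. By the usual correspondence between the
discrete and the continuous model, which integrates flow rates over unit intervals~\cite{FT},
Theorem~\ref{thm:main} therefore also holds in continuous time.

\section{The Descent and Return Lemma}

In this section $f$ is any strongly optimal flow. From now on let
\[
  L:=K/2=(4C+2)T\qquad\text{and}\qquad\theta>4L.
\]
A path is \emph{inner} if it avoids $\hat s$ and $\hat t$. Each arc of an inner path changes the layer by at most one.
The path \emph{descends $L$ layers} if it starts in some layer $i$ and ends in layer $i-L$.

\begin{lemma}[Descent Lemma]\label{lem:descent}
An inner path in $R$ that descends $L$ layers has a subpath of cost at least $4C+1$ from $v^j$ to $v^i$, for some
$v\in V$ and $i<j$.
\end{lemma}

\begin{proof}
For each of the $L$ layers directly below the starting layer, take the arc by which the path first enters that layer.
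It is a backward copy of one of the $T$ arcs of transit time $1$. So $L/T=4C+2$ of these arcs come from the same arc of
$D$. Their heads are copies of one node $v$, visited in order of decreasing layer.

Take the subpath between two consecutive ones of these copies and close it with holdover arcs to a closed walk $W$.
The net change of layer along $W$ is zero, and it equals $\tau(W)$ plus the number of holdover arcs in $W$. Thus
$\tau(W)<0$, and the subpath costs at least $1$ by Lemma~\ref{lem:res}(b). Now concatenate the $4C+1$ subpaths.
\end{proof}

Call the layers in $[L,\theta+1-L]$ \emph{central}. A node $v\in V$ is \emph{reversible} if $R$ contains a path from
$v^j$ to $v^i$ for some central layers $i<j$. We show first that one such path forces many, and then that one of the many
is cheap.

\begin{lemma}\label{lem:cut}
If $v$ is reversible, then $L-T$ units of flow can be sent from $v^{\theta+1-L}$ to $v^L$ in $R$.
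\end{lemma}

\begin{proof}
For a node set $Z$, let $r(Z)\ge0$ be the total capacity of the arcs of $R$ leaving $Z$. Fix a set $Z_0$ with
$v^{\theta+1-L}\in Z_0$, $v^L\notin Z_0$ and $r(Z_0)<\infty$. By the max-flow min-cut theorem it suffices to show
$r(Z_0)\ge L-T$.

Let $\mathcal Z$ be the family of sets $Z$ with $r(Z)<\infty$ that agree with $Z_0$ on $\{\hat s,\hat t\}$. No holdover arc
leaves such a set, so there are thresholds $\alpha\in[0,\theta]^V$ such that $w^i\in Z$ if and only if $i>\alpha_w$. The only
restrictions on $\alpha$ are that $\alpha_s=0$ if $\hat s\in Z_0$, and that $\alpha_t=\theta$ if $\hat t\notin Z_0$. We identify
$Z$ with $\alpha$. The residual capacity of a cut is its original capacity minus the net flow across it, so
\begin{equation}\label{eq:cut}
  r(\alpha)=\sum_{a=(x,y)\in A}u(a)\bigl(\alpha_y-\alpha_x-\tau(a)\bigr)^+
  +|f|\cdot\bigl(\mathbf 1_{\hat t\in Z_0}-\mathbf 1_{\hat s\in Z_0}\bigr).
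\end{equation}
The threshold of $v$ in $Z_0$ is some $k_0\in[L,\theta-L]$. In particular, the restrictions above do not fix $\alpha_v$, and we can define
\[
  \rho(k):=\min\{r(\alpha):\alpha\in\mathcal Z,\ \alpha_v=k\}\in\Z_+\qquad\text{for } k\in[0,\theta].
\]

\emph{The function $\rho$ is convex.} Let $\alpha$ and $\beta$ attain $\rho(k-1)$ and $\rho(k+1)$. The vectors
$\lfloor(\alpha+\beta)/2\rfloor$ and $\lceil(\alpha+\beta)/2\rceil$ lie in $\mathcal Z$ and have $v$-coordinate $k$. Their differences
along an arc $(x,y)$ are two integers at distance at most one, with the same sum as $\alpha_y-\alpha_x$ and $\beta_y-\beta_x$. Each term
of~\eqref{eq:cut} is convex in this difference. Hence $2\rho(k)\le\rho(k-1)+\rho(k+1)$.

\emph{The function $\rho$ is affine on $[T,\theta-T]$.} Let $T<k<\theta-T$ and let $\alpha$ attain $\rho(k)$. Call an arc $a=(x,y)$
tight if $\alpha_y-\alpha_x=\tau(a)$. Let $U$ be the component of $v$ in the undirected graph of tight arcs. Every $w\in U$ has
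$|\alpha_w-k|\le T$, and so $0<\alpha_w<\theta$. Thus both vectors $\alpha\pm\mathbf 1_U$ lie in $\mathcal Z$. For an arc with exactly one
end in $U$, the integer $\alpha_y-\alpha_x-\tau(a)$ is nonzero, so its term in~\eqref{eq:cut} changes by opposite amounts under the two
moves. The other terms do not change. Therefore
\[
  \rho(k-1)+\rho(k+1)\le r(\alpha-\mathbf 1_U)+r(\alpha+\mathbf 1_U)=2\rho(k),
\]
and by convexity equality holds.

Suppose the slope of $\rho$ on $[T,\theta-T]$ is nonzero. It is an integer and $\rho\ge0$, so
\[
  r(Z_0)\ge\rho(k_0)\ge\min\{k_0-T,\ \theta-T-k_0\}\ge L-T.
\]

Suppose the slope is zero. By convexity, every point of $[T,\theta-T]$ minimizes $\rho$. Since $v$ is reversible, $R$ has a path from
$v^j$ to $v^i$ with $i<j$ and $i\in[L,\theta-L]$. This path leaves every set with $\alpha_v=i$. Hence $\rho(i)>0$, and $r$ is positive on
all of $\mathcal Z$. But $r$ vanishes on the empty set, on the set of all nodes, and on the set of nodes reachable from $\hat s$, which avoids
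$\hat t$ by Lemma~\ref{lem:res}(a). None of these three sets is in $\mathcal Z$, which leaves only the case $\hat t\in Z_0$, $\hat s\notin Z_0$.
Now~\eqref{eq:cut} gives $r(Z_0)\ge|f|=r(\{\hat t\})>0$. So $\N$ has an $s$-$t$ path of positive capacity. Sending one unit along it at
every possible time shows that $|f|\ge\theta-T\ge L-T$.
\end{proof}

\begin{lemma}[Return Lemma]\label{lem:return}
If $v$ is reversible, then $R$ contains a path of cost at most $4C$ from $v^{\theta+1-L}$ to $v^L$.
\end{lemma}

\begin{proof}
Call the first $2L$ and the last $2L$ layers the \emph{margin}. For an arc $e$ of $R$, let $\ell(e):=c(e)^+$ if both ends of $e$ lie in
the margin, and $\ell(e):=0$ otherwise. At most $4L$ copies of each $a\in A$ lie in the margin, and each has positive cost in at most one
direction. Thus
\[
  \sum_{e:\,\ell(e)>0}u_f(e)\,\ell(e)\le4LC.
\]
By Lemma~\ref{lem:cut} there are $L-T$ paths from $v^{\theta+1-L}$ to $v^L$ that together use each arc $e$ at most $u_f(e)$ times. One of
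them, say $Q$, satisfies
\[
  \ell(Q)\le\frac{4LC}{L-T}=\frac{4C(4C+2)}{4C+1}<4C+1 .
\]
So $\ell(Q)\le4C$. It remains to show that $Q$ visits no layer outside the margin, for then $c(Q)\le\ell(Q)$.

Suppose that $Q$ visits a node $z$ in such a layer. Holdover arcs extend $Q$ to a closed walk, so by Lemma~\ref{lem:res}(a) the path $Q$
contains at most one of $\hat s$ and $\hat t$. Hence the part of $Q$ before $z$ or the part after $z$ is inner. In the first case, take $Q$ up
to its first visit to layer $\theta+1-2L$. In the second case, take $Q$ from its last visit to layer $2L$ onward. Either way we obtain an inner
path that stays in the margin and descends $L$ layers. By Lemma~\ref{lem:descent} it has a subpath of cost at least $4C+1$, which contradicts
$\ell(Q)\le4C$.
\end{proof}

\section{The Construction and Its Analysis}\label{sec:analysis}

We regard flows in $\TEN{1}{\theta}$ and in $\TEN{2}{\theta+1}$ as flows in $\TEN{1}{\theta+1}$ by extending them with zeros. Order the arc
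copies $a^i$ by increasing $i$, and for equal $i$ by a fixed order of $A$. For a vector $x$ on the arcs of $\TEN{1}{\theta+1}$, put
\[
  \Phi(x):=\bigl(-|x|,\ c(x),\ \tau(x),\ (x(a^i))_{i,a}\bigr),
\]
where $|x|$ is the sum of $x$ over the arcs leaving $\hat s$. The map $\Phi$ is linear.

\emph{Let $f$ be the flow in $\TEN{1}{\theta}$ for which $\Phi(f)$ is lexicographically smallest.} Then $f$ is strongly optimal. Let $g$ be $f$
delayed by one time step, so that $g(a^{i+1})=f(a^i)$. Delaying preserves the lexicographic comparison, so $g$ minimizes $\Phi$ among the flows
in $\TEN{2}{\theta+1}$.

After $\hat s$ and $\hat t$ are merged into one node, $f-g$ is an integral circulation. Write it as a sum of signed incidence vectors $\chi^B$ of
cycles $B$, each of which traverses an arc $e$ forward only if $f(e)>g(e)$ and backward only if $f(e)<g(e)$. We call these the \emph{difference cycles}.

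\begin{lemma}\label{lem:ends}
Every difference cycle meets layer $1$ or layer $\theta+1$.
\end{lemma}

\begin{proof}
On every arc, $f-\chi^B$ and $g+\chi^B$ lie between $f$ and $g$. If $B$ avoids both layers, they are therefore flows in $\TEN{1}{\theta}$ and
$\TEN{2}{\theta+1}$, respectively. In the lexicographic order, the minimality of $f$ gives $\Phi(\chi^B)\le0$, and the minimality of $g$ gives
$\Phi(\chi^B)\ge0$. But $\Phi(\chi^B)\ne0$, because $B$ contains some arc copy $a^i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $f$ is not repeated during $[2L,\theta+1-2L]$. Then $f(a^m)\ne f(a^{m-1})=g(a^m)$ for some $a\in A$ and $m\in[2L+1,\theta+1-2L]$.
So some difference cycle $B$ meets layer $m$. By Lemma~\ref{lem:ends} it also meets layer $1$ or layer $\theta+1$, and it stays connected when the
merged node is deleted. Hence $B$ has an inner subpath $P$ whose ends are $L$ layers apart and which stays within the layers
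$[m-L,m+L]\subseteq[L+1,\theta+1-L]$.

The reverse of $P$ is residual for $f$, and $P$ itself is residual for $g$. So the reverse of $P$ and the path obtained by moving $P$ one layer down are
both inner paths in $R$. Both lie in central layers, and one of them descends $L$ layers. By Lemma~\ref{lem:descent}, that one has a subpath of cost at
least $4C+1$ from a copy of some node $v$ to an earlier copy. In particular, $v$ is reversible.

The corresponding subpath of the other path uses copies of the same arcs in the opposite direction. It therefore has cost at most $-4C-1$, and it leads from
$v^i$ to $v^j$ for some central layers $i<j$. Continue from $v^j$ along holdover arcs to $v^{\theta+1-L}$, then along the path of Lemma~\ref{lem:return} to $v^L$,
and then along holdover arcs to $v^i$. This is a closed walk in $R$ of cost at most $(-4C-1)+4C<0$, contradicting Lemma~\ref{lem:res}(b).
\end{proof}

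\appendix
\section{Two Examples}\label{app}

Neither example is needed for the proof of Theorem~\ref{thm:main}.

\paragraph{The Order of $K$ Is Best Possible.}
Let $C\ge2$ and $T\ge1$. Take an arc $(s,v)$ of capacity $2$ and an arc $(v,t)$ of capacity $1$, both with zero cost and transit time. Add a loop at $v$ with
capacity $C$, transit time $T$ and cost $-1$. Let $y_i$ be the flow entering the loop at time $i$, with $y_i=0$ for $i\notin[1,\theta-T]$.

A maximum flow saturates $(v,t)$ at all times, so $(s,v)$ carries $1+y_i-y_{i-T}$ at time $i$. The maximum flows thus correspond to the vectors $y$ with
$0\le y_i\le C$ and $|y_i-y_{i-T}|\le1$. Among these,
\[
  y_i=\min\bigl\{C,\ \lceil i/T\rceil,\ \lfloor(\theta-i)/T\rfloor\bigr\}\qquad(1\le i\le\theta)
\]
is largest in every coordinate, so it is the unique optimum. For $\theta\ge2CT$ it changes between times $(C-1)T$ and $(C-1)T+1$. Hence $K$ cannot be replaced by $(C-1)T$.

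\paragraph{Values Below the Maximum.}
A remark after Theorem~1 in~\cite{SW} says that smaller prescribed flow values follow from the maximum case. The conclusion does not hold for every value, even if
fractional flows are allowed.

Take arcs $(s,v)$ and $(w,t)$ with zero cost and transit time. Join $v$ to $w$ by a fast arc with $\tau=0$, $c=1$ and by a slow arc with $\tau=2$, $c=0$. All capacities
are $1$, so the maximum value is $\theta$. Let $\theta\ge3$ be odd and prescribe the value $\theta-1$. If $y_i$ is the flow entering the slow arc at time $i\in[1,\theta-2]$,
then the cost is $\theta-1-\sum_iy_i$.

At most $i-y_{i-1}-y_i$ units reach $t$ by time $i$, and at most $\theta-i$ units reach it later. So $y_{i-1}+y_i\le1$. For any odd $m$, grouping the other indices into
consecutive pairs gives
\[
  \sum_iy_i\le y_m+\frac{\theta-3}{2}\le\frac{\theta-1}{2}.
\]
The value $(\theta-1)/2$ is attained by using the slow arc at times $1,3,\dots,\theta-2$ and the fast arc at times $2,4,\dots,\theta-1$. Every optimal solution therefore has
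$y=(1,0,1,\dots,0,1)$, however large $\theta$ is.

\end{document}
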